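\documentclass[12pt,a4paper]{article}
\usepackage[margin=20mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Def}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Question}[Theorem]{Question}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,{\rm d}}

\title{The cost of fractional digging time in Alpern's Caching Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Alpern's Caching Game, the hider caches $k$ nuts in $n$ holes with total digging time 1, and the searcher has time $h$ to find all of them. The value, multiplied by $\binom{n+k-1}{k}$, is at most $h^k$. For integer $h$ and large $n$, the searcher reaches this bound by digging $h$ holes in parallel. We ask how much he loses when $h>1$ is not an integer, and we answer this in the limit $n\to\infty$.

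The normalized value is then at least $h^k-C$, where $C$ is an absolute constant. For $k\ge2$, the loss is zero if $h^k\ge Ck\ln^3k$, and it is positive if $h^k<k+1$. So the threshold above which no digging time is lost is $h=1+(1+o(1))\frac{\ln k}{k}$. If $k\ge3$ and the searcher may miss one nut, then there is no such threshold: the value is asymptotically $k!\,(h/n)^{k-1}$ for every real $h>1$.
\end{abstract}

\section{Introduction}

Csóka \cite{Cs} studied Alpern's Caching Game through its limit games. When the number of holes and the digging time are both large, the holes form a continuum. The searcher can then dig a strip of any width, and this gives a simple solution. When only the number of holes is large, he has to dig whole holes. If his digging time is not an integer, then the strips have no obvious replacement, and the known values form an irregular step function.

One could expect the searcher to pay for this once for every nut. We will show that the total loss stays bounded, and that it disappears when there are enough nuts. The reason is that the nuts can be found in any order. A search which does badly on one order of the depths can make up for it on another order.

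Section~\ref{game} gives the definitions and the results. Section~\ref{hider} describes the strategies of the hider. Section~\ref{searcher}, which is the main part of the paper, constructs the strategies of the searcher.

\section{Alpern's Caching Game}\label{game}

\begin{Def}
In the game $G(k,j,n,h)$, the hider puts $k$ nuts into $n$ holes at positive depths. The depths of the deepest nuts of the non-empty holes must add up to at most $1$. The searcher digs adaptively, at most $h$ in total, and he notices a nut when he reaches it. He wins if he finds at least $j$ nuts. The value of the game is denoted by $v(k,j,n,h)$. We write $u_k^-(h)$ and $u_k^+(h)$ for the lower and the upper limit of
\[
\binom{n+k-1}{k}\,v(k,k,n,h)\qquad\text{as }n\to\infty.
\]
\end{Def}

Up to normalization, this is the regime of the discrete limit game of \cite{Cs}. All strategies are assumed to be measurable.

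\subsection{Previous results}

The game is due to Alpern, Fokkink, Lidbetter and Clayton \cite{AFLC}. Csóka \cite{Cs} proved by a volume argument that
\begin{equation}\label{volume}
\binom{n+k-1}{k}\,v(k,k,n,h)\le h^k,
\end{equation}
and he conjectured equality for $k\ge2$ and $\frac{k+1}{k-1}\le h\le\frac nk$. He proved this for $k=2$ and integer $h$. Pálvölgyi \cite{Pa} proved equality for every $k$, integer $h$ and large $n$. Jánosik, Miklós, Simon and Zólomy \cite{JMSZ} improved the range of $n$ for small $k$. They also treated a discrete version of the game with real query sizes, but there the restriction on the searcher holds only in expectation.

Much less is known if $h$ is not an integer. We have $u_1^\pm(h)=\lfloor h\rfloor$. Csóka and Lidbetter \cite{CL} showed that $u_k^\pm(h)=1$ for $1\le h<1+\frac1k$. For two nuts and $h<\frac73$, the values are listed in \cite{Cs}. In general, Pálvölgyi's theorem gives $u_k^-(h)\ge\lfloor h\rfloor^k$, which is smaller than \eqref{volume} by a factor exponential in $k$. For $j=k-1$, Csóka \cite{Cs} considered the double limit game, in which $h$ also tends to infinity.

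\subsection{The question and the answer}

\begin{Question}
How large can the loss $h^k-u_k^-(h)$ be? Does it grow with the number of nuts, or does it vanish, and if so, when?
\end{Question}

\begin{Theorem}\label{main}
There is an absolute constant $C$ such that the following hold for every $k\ge1$ and every real $h>1$.
\begin{enumerate}
\item[(a)] $h^k-C\le u_k^-(h)\le u_k^+(h)\le h^k$.
\item[(b)] If $k\ge2$ and $h^k\ge Ck\ln^3k$, then $u_k^-(h)=u_k^+(h)=h^k$.
\item[(c)] If $h^k<k+1$, then $u_k^+(h)<h^k$, and \eqref{volume} is strict for every $n$.
\end{enumerate}
\end{Theorem}

\begin{Corollary}
For $k\ge2$, let $h_k\ge1$ be the smallest number such that $u_k^-(h)=h^k$ for all $h>h_k$. Then, as $k\to\infty$,
\[
h_k=1+\frac{\ln k+O(\ln\ln k)}{k}.
\]
\end{Corollary}

In particular, every fixed $h>1$ is used without loss if there are enough nuts. The conjecture of \cite{Cs} would give $h_k\le1+\frac2{k-1}$. Since $\big(\frac{k+1}{k-1}\big)^k<8$ for $k\ge7$, part (c) shows that the conjecture fails for every $k\ge7$.

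One spare nut removes the threshold.

\begin{Theorem}\label{spare}
For every $k\ge3$ and every real $h>1$,
\[
\lim_{n\to\infty}n^{k-1}\,v(k,k-1,n,h)=k!\,h^{k-1}.
\]
\end{Theorem}

The upper bounds are Propositions~\ref{spareupper} and~\ref{corner}. The lower bounds will follow from Lemma~\ref{convex} and Proposition~\ref{final}.

\section{The strategies of the hider}\label{hider}

We begin with the volume argument of \cite{Cs}. Fix a pure strategy of the searcher. We measure time by the total amount of digging. We may assume that he digs until time $h$, below depth 1 if necessary. Between two finds, the depths $d_i(t)$ of the holes are nondecreasing and $\sum_id_i'(t)=1$ almost everywhere.

Suppose that he has time $H$ left, and consider the sequences of $\ell$ points at which he could make his next $\ell$ finds, ignoring the restriction on the hider. The set of these sequences has the same volume as the set of their times, namely $H^\ell/\ell!$. Simultaneous finds have volume zero.

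The \emph{increment} of a nut is its distance from the nut above it, or from the surface if there is none. The hider's restriction is that the increments add up to at most 1. So the legal placements form $\binom{n+k-1}{k}$ simplices, each of volume $1/k!$. A uniform random placement gives \eqref{volume}.

\begin{Proposition}\label{spareupper}
If $n\ge k\ge2$, then $v(k,k-1,n,h)\le kh^{k-1}/\binom n{k-1}$.
\end{Proposition}

\begin{proof}
As in the double limit game of \cite{Cs}, the hider chooses $k$ distinct random holes and a uniform random vector of depths with sum 1. The density of the event that $k-1$ given points all contain nuts is at most $k!/\binom n{k-1}$. The possible sequences of the first $k-1$ finds have volume $h^{k-1}/(k-1)!$.
\end{proof}

For $j=k$, the hider can improve on the uniform strategy by leaving out the shallowest placements. A searcher with $h>1$ must open a second hole to use all his time, and this forces him to cover these placements about $k+1$ times.

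\begin{Proposition}\label{corner}
If $1<h^k<k+1$, then $\sup_n\binom{n+k-1}{k}v(k,k,n,h)<h^k$.
\end{Proposition}

\begin{proof}
Let $\gamma=\frac{h-1}{3k}$, and let $\delta>0$ be small in terms of $k$ and $h$. The hider chooses uniformly from the set $\Omega$ of legal placements in which some increment exceeds $\delta$. Fix a pure strategy of the searcher. In a position with $\ell$ nuts left, let $L_\ell$ be the volume of those sequences of $\ell$ further finds which lead to a configuration outside $\Omega$. Then
\[
L_\ell=\int\sum_id_i'(t)\,L_{\ell-1}^{i,t}\dd t,
\]
where $L_{\ell-1}^{i,t}$ belongs to the position after a find in hole $i$ at time $t$.

The \emph{excess} $e_i$ of a hole is the amount dug in it since its last find, or since the start. Digging is \emph{shallow} if $e_i<\delta$ and \emph{useless} if $e_i>1$. Take the numbers $(\delta-e_i)_+$ together with $k+1$ further copies of $\delta$, and sort them as $a_1\le a_2\le\dots$. Let $\Phi_\ell$ be the elementary symmetric polynomial of degree $\ell$ in $a_1,\dots,a_{\ell+1}$. Let $\Phi_\ell^i$ be the same quantity after resetting $e_i$ to 0.

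Between finds, $\Phi_\ell$ is Lipschitz and nonincreasing. For $\ell\ge1$ we have, almost everywhere,
\begin{equation}\label{phi}
-\Phi_\ell'(t)\le\sum_{i:\,e_i<\delta}d_i'(t)\,\Phi_{\ell-1}^i(t),
\qquad
\Phi_\ell\le2\delta\,\Phi_{\ell-1}\le2\delta\,\Phi^i_{\ell-1}.
\end{equation}
Indeed, if hole $i$ provides one of the $\ell+1$ smallest numbers, then the corresponding partial derivative is $\Phi_{\ell-1}^i$. The second claim follows from $\Phi_\ell=a_{\ell+1}\Phi_{\ell-1}+a_1\cdots a_\ell$.

Consider the initial position or a position just after a find, with $\ell$ nuts left. Suppose that all finds so far were made by shallow digging, and that the amounts of shallow and of useless digging so far are each at most $(k-\ell)\gamma$. We claim that
\begin{equation}\label{loss}
L_\ell\ge(1+2\delta/\gamma)^{-\ell}\,\Phi_\ell.
\end{equation}
For $\ell=0$, both sides are 1. For $\ell\ge1$, follow the strategy from the present time $t_0$, assuming that nothing is found. Stop at the first time $t_1$ when the new shallow digging or the new useless digging reaches $\gamma$, or when the time is over. Let $I$ be the integral of the sum in \eqref{phi} over $[t_0,t_1]$. Then $I\ge\Phi_\ell(t_0)-\Phi_\ell(t_1)$, and $L_\ell\ge(1+2\delta/\gamma)^{1-\ell}I$ by induction.

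\textbf{Case 1.} The useless digging reaches $\gamma$. Every continuation of a useless find is outside $\Omega$. Hence $L_\ell\ge\gamma^\ell/\ell!\ge(\ell+1)\delta^\ell\ge\Phi_\ell(t_0)$.

\textbf{Case 2.} The shallow digging reaches $\gamma$. Then $I\ge\frac{\gamma}{2\delta}\Phi_\ell(t_1)$ by \eqref{phi}, so $\Phi_\ell(t_0)\le(1+2\delta/\gamma)I$.

\textbf{Case 3.} The time is over. In the whole game, at least $h-2k\gamma>1$ digging was neither shallow nor useless. All finds were shallow, so one hole accounts for at most 1 of this. Thus two holes have excess at least $\delta$. Hence $\Phi_\ell(t_1)=0$ and $I\ge\Phi_\ell(t_0)$.

This proves \eqref{loss}. Initially $\Phi_k=(k+1)\delta^k$, and therefore
\[
\binom{n+k-1}{k}v(k,k,n,h)\le\frac{h^k-(k+1)(1+2\delta/\gamma)^{-k}\,k!\,\delta^k}{1-k!\,\delta^k}.
\]
The right side does not depend on $n$, and it is less than $h^k$ for small $\delta$.
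\end{proof}

\section{The strategies of the searcher}\label{searcher}

\subsection{A limit problem}

As in \cite{Cs,Pa}, the searcher will move to new holes after each find. We first give him infinitely many holes, and we count the ways in which he can find nuts of given depths.

\begin{Def}
A $0$-search has score $1$. A \textbf{$k$-search} with budget $h$ consists of a random finite sequence of depths $t_1,t_2,\dots$ with sum at most $h$, and a $(k-1)$-search with budget $h-t_1-\dots-t_{i-1}-y$ for each $i$ and each $y\le t_i$. If the latter has score $F_{i,y}$, then the \textbf{score} of the $k$-search is
\[
F(y_1,\dots,y_k)=\E\sum_{i:\,t_i\ge y_1}F_{i,y_1}(y_2,\dots,y_k).
\]
We write $\bar F$ for the average of $F$ over the $k!$ orders of its arguments.
\end{Def}

So the searcher digs new holes to depths $t_1,t_2,\dots$, one after the other, and a find at depth $y$ starts the next round. A mixture of searches is a search, and a search can be scaled by multiplying all its depths by the same number.

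\begin{Lemma}\label{transfer}
Let $j=k\ge1$, or let $j=k-1\ge2$. Let $1<h'<h$. Suppose that a $j$-search with budget $h'$ satisfies $\sum_{|J|=j}\bar F\big((y_i)_{i\in J}\big)\ge c$ for all positive $y_1,\dots,y_k$ with sum less than $1$. Then
\[
\liminf_{n\to\infty}\binom nj\,v(k,j,n,h)\ge c.
\]
\end{Lemma}

\begin{proof}
Scale the search by $h/h'$, and choose an integer $q$ with $1+k/q<h/h'$. The searcher ignores each nut until its hole reaches the next multiple of $1/q$. Thus he plays against one of finitely many rounded depth vectors, each with sum less than $h/h'$. Given $c'<c$, monotone convergence gives an $M$ such that all these finitely many sums remain at least $c'$ if he uses only the first $M$ holes of each round.

He reserves $j$ disjoint random lists of $M$ holes for the $j$ rounds. Suppose that the nuts are in distinct holes. Prescribe $j$ nuts in some order, and one position in each list. With probability $(1+o(1))n^{-j}$, these nuts are in these positions and the lists contain no other nut. These events are disjoint. Summing over them, he wins with probability at least $(c'-o(1))/\binom nj$, uniformly in the placement.

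If two nuts share a hole, then some $j$ nuts lie in at most $j-1$ holes. He can guess these holes, and the number of nuts to take from each, with probability at least a constant times $n^{1-j}$. Then he wins in time at most 1. It is enough to use this guessing strategy with probability $n^{-1/2}$.
\end{proof}

We will look for scores which depend only on the unused time $z=1-\sum y_i$ of the hider.

\begin{Def}
A \textbf{profile} is a real function $f$ on $[0,1)$. A $k$-search \textbf{attains} $f$ if $\bar F(y)\ge f(1-\sum y_i)$ for all positive $y_1,\dots,y_k$ with sum less than $1$. The \textbf{mass} of $f$ is its mean over this simplex, that is, $k\int_0^1f(z)(1-z)^{k-1}\dd z$. The affine profile of mass $h^k$ and \textbf{defect} $b$ is
\[
h^k-b+(k+1)\,b\,z.
\]
We write $\Delta_k(h)\le b$ if the affine profile of mass $h^k$ and defect $\min(b,h^k)$ is attained by a $k$-search with budget $h$.
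\end{Def}

Our goal is defect 0. Here are two examples. If $h\le1$, then the \emph{plain search}, which digs a single hole in each round, attains the indicator $\chi(z\ge1-h)$. This has mass $h^k$.

For the second example, let $k=1$ and $h>1$, and let $U$ be uniform in $[0,1]$. Dig a hole of depth $U$, a hole whose depth is the fractional part of $h-U$, and $\lfloor h-U\rfloor$ holes of depth 1. The first two depths are uniform, so this attains $h-1+2z$. Hence $\Delta_1(h)\le1$. If each hole of depth 1 is replaced by two holes of depths $U$ and $1-U$, then we attain $2hz$.

\subsection{Digging one hole}

From now on, $k\ge2$ and $h>1$ unless we say otherwise, and we use the notation
\[
\ell=k-1,\qquad \eps=h-1,\qquad x=\frac{\ell\eps}{h},\qquad r=1-y,\qquad \rho=\frac{h-y}{1-y}=1+\frac\eps r.
\]
Here $\rho$ is the ratio of the remaining times of the two players after a find at depth $y$ in the first hole. Note that $x<\ell$ and $h^\ell\ge e^x$.

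\begin{Def}
A \textbf{trial} is a pair of nonnegative affine functions $A(y),B(y)$ on $[0,1]$ such that $\zeta=B'\ge0$, and $w=A+rB$ satisfies $w(0)=h^\ell$ and $w'(0)=xh^\ell$. Thus $w=h^\ell(1+xy)-\zeta y^2$. We put $S=w/\rho^\ell$ on $[0,1)$ and $S=0$ on $[1,\infty)$, and
\begin{gather*}
Q=x^2+2x+2\zeta h^{-\ell},\\
g(z)=A\Big(\frac{1-z}k\Big)+kz\,B\Big(\frac{1-z}k\Big)+S(\eps)-S(\eps+z).
\end{gather*}
The trial is \textbf{feasible} if $\Delta_\ell(\rho)\le rB/S$ for all $y\in(0,1)$, and it is \textbf{concave} if $g$ is concave.
\end{Def}

The function $\ln w$ is concave, $\ln\rho$ is convex, and $(\ln S)'(0)=0$. So $S$ decreases from 1 to 0, and there is a random depth $T$ with $\Pr(T\ge y)=S(y)$. Since $w(\frac12)\ge h^\ell/2$ and $\rho(\frac12)\le2h$, we have
\begin{equation}\label{long}
\Pr\big(T\ge\tfrac12\big)\ge2^{-k}.
\end{equation}

A feasible trial is played as follows. The searcher digs one hole to depth $T$. After a find at depth $y$, he uses the $\ell$-search given by feasibility, scaled by $r$. If there is no find and $T\ge\eps$, then he finishes with the plain search of budget $h-T\le1$. If there is no find and $T<\eps$, then he \emph{restarts} with budget $h-T>1$, in a way to be specified later.

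\begin{Lemma}\label{trial}
Every trial has the following properties.
\begin{enumerate}
\item[(i)] The mass of $g$ is $h^k-\E[(h-T)^k;\,T<\eps]$. If the trial is feasible, then it attains $g$ without the contribution of the restart.
\item[(ii)] $-S'(y)(h-y)^k\le h^kQ\,y\,r^{\ell-1}$ on $(0,1)$. Moreover,
\[
g(0)=A\big(\tfrac1k\big),\qquad g'(0)\le kB\big(\tfrac1k\big)-\frac{A'}k+4Q\eps\,\chi(\eps<1).
\]
\item[(iii)] If $x\ge2$, then $-S'(y)\le Qy$ and $S(y)\le1-y^2$ on $(0,1)$.
\item[(iv)] The trial is concave if $\eps\ge1$, or if $2A(1)\le xh^\ell$, or if $x\ge2$ and $\zeta\ge2x^2$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) The profile given by feasibility is $(A+krBz)/S$, and scaling replaces $z$ by $z/r$. So the first hole contributes at least $A(y_1)+kzB(y_1)$, after averaging over the orders of $y_2,\dots,y_k$. Since $A$ and $B$ are affine, averaging over the choice of the first nut replaces $y_1$ by $(1-z)/k$. The plain search contributes $\Pr(\eps\le T\le\eps+z)$, which has mass $\E[(h-T)^k;\,T\ge\eps]$.

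On the simplex, $y_1$ has density $kr^\ell$, and the conditional mean of $z$ is $r/k$. So the terms of the first hole have mass
\[
k\int_0^1w\,r^\ell\dd y=k\int_0^1S(y)(h-y)^\ell\dd y=h^k-\E(h-T)^k.
\]

(ii) Differentiating $S=wr^\ell(h-y)^{-\ell}$, we get
\[
-S'(y)(h-y)^k=h\,r^{\ell-1}\big(xw-r(1-y/h)\,w'\big).
\]
The first claim follows from $1-2y\le r(1-y/h)\le1$. For $\eps<1$ it gives $-S'(\eps)\le Q\eps h^2(1-\eps^2)^{\ell-1}\le4Q\eps$, and the bound on $g'(0)$ follows.

(iii) Put $\varphi=(h/\rho)^\ell$ and $\xi=-\varphi'/\varphi=\frac{\ell\eps}{r(h-y)}$. Then $x/r\le\xi\le x/r^2$, so $\varphi\le r^x$. By (ii), $-S'\le Qy\varphi/r^2\le Qy$. Also $S\le(1+xy)r^x\le(1-y^2)^x$.

(iv) For $\eps\ge1$ we have $g''=-2\zeta$. Otherwise it is enough to show that $S''\ge-2\zeta$ on $(0,1)$, because $g'$ can only jump downwards at $z=1-\eps$.

Write $w=p+cr-\zeta r^2$, where $p=A(1)$ and $p+c\ge h^\ell$. Put $s=1-1/\rho=\eps/(r+\eps)$. Direct differentiation gives
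\[
S''=\frac{\ell s}{r^2\rho^\ell}\Big((p+cr)ks-2p\Big)-2\zeta\,(1-s)^\ell\Big(1+\ell s+\binom k2s^2\Big).
\]
The last bracket is a partial sum of the series of $(1-s)^{-\ell}$, so the second term is at least $-2\zeta$. The first term is nonnegative if $(p+cr)k\eps\ge2p(r+\eps)$. This inequality is affine in $r$. It holds at $r=0$, and it holds at $r=1$ if $2p\le xh^\ell$.

Finally, let $x\ge2$. Then $\xi'\le2\xi/r\le\xi^2$, so $\varphi''\ge0$. Also $-x\le\varphi'\le0$ and $w'\le xh^\ell$. Hence $S=h^{-\ell}\varphi w$ satisfies $S''\ge-2\zeta h^{-\ell}-2x^2\ge-\zeta-2x^2$.
\end{proof}

\subsection{Convex profiles and restarting}

Concavity is useful because all convex profiles vanishing at 0 are available to correct it.

\begin{Lemma}\label{convex}
Let $k\ge1$ and $h>1$. Every convex profile $f\ge0$ with $f(0)=0$ and mass $h^k$ is attained by a $k$-search with budget $h$.
\end{Lemma}

\begin{proof}
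Denote the class of these profiles by $\mathcal K_h$. Each member is an average of \emph{ramps}, that is, multiples of $(z-c)_+$ with mass $h^k$, where $0\le c<1$. A ramp is the linear member of $\mathcal K_{h/(1-c)}$, with all depths scaled by $1-c$. For $k=1$ we have attained $2hz$ for all $h>1$, so we are done.

Let $k\ge2$. The trial $A=0$, $B=h^\ell(1+(x+1)y)$ is concave, and it is feasible by induction. Use the corresponding trial at every restart. By \eqref{long}, the expected number of trials is at most $2^{k+1}h$. By Lemma~\ref{trial}, we attain a concave profile $\psi$ of mass $h^k$ with $\psi(0)=0$ and $\psi'(0)\le C_kh^k$, where $C_k$ depends only on $k$.

Let $p=(k+1)h^k/\psi'(0)$. Then $(k+1)h^kz-p\psi$ is convex, nonnegative and zero at 0, and $(k+1)/C_k\le p\le1$. By scaling and averaging, every $f\in\mathcal K_h$ is a mixture of an attained profile, with weight at least $(k+1)/C_k$, and another member of $\mathcal K_h$. Repeat this with the latter member. The weighted remainders are nonnegative and nondecreasing, and their masses tend to 0. So they tend to 0 at every $z<1$, and $f$ is a mixture of attained profiles.
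\end{proof}

In particular, $\Delta_k(h)\le h^k$. By mixing with this profile, $\Delta_k(h)\le b$ implies $\Delta_k(h)\le b'$ for all $b'\ge b$, as the notation suggests.

\begin{Lemma}\label{restart}
For each $h>1$, let $f_h\ge0$ be an affine profile of mass $h^k$. Suppose that for each $h$, either $f_h$ is attained with budget $h$, or there is a feasible concave trial with $g(0)>0$ such that $G=g+\E[f_{h-T};\,T<\eps]$ satisfies
\begin{equation}\label{R}
G'(0)f_h(0)\le G(0)f_h'(0).
\end{equation}
Then every $f_h$ is attained with budget $h$. Condition \eqref{R} holds if the defect of $f_h$ is at least $\max\big(0,\frac{G'(0)}{k+1}\big)$.
\end{Lemma}

\begin{proof}
The profile $G$ is concave and has mass $h^k$. Let $p=f_h(0)/G(0)$. Then $f_h-pG$ is convex, it is zero at 0, and it is nonnegative by \eqref{R}. Its mass is $(1-p)h^k$, so $p\le1$.

At budget $h$, the searcher attains $f_h$ directly if he can. Otherwise, with probability $1-p$ he attains $(f_h-pG)/(1-p)$ by Lemma~\ref{convex}. With probability $p$ he plays the trial, and he follows the same rule after a restart. By \eqref{long}, the number of restarts is almost surely finite. All profiles $f_{h'}$ with $h'\le h$ are bounded by $(k+1)h^k$. So the part of the search before the $m$th restart attains $f_h$ up to an error which tends to 0 with $m$.

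For the last claim, concavity gives $h^k\le G(0)+G'(0)/(k+1)$. Hence $G(0)\ge f_h(0)$, while $\max(0,G'(0))\le f_h'(0)$.
\end{proof}

We will first use this lemma in the following form. Let $\eta=\frac1{2k(k+1)}$, and define the linear functionals
\[
\alpha(f)=\frac{f(0)}{1+\eta},\qquad\beta(f)=\frac{f'(0)}{k+1}+\eta\,\alpha(f).
\]
By Lemma~\ref{trial}(ii),
\begin{equation}\label{beta}
\beta(g)\le\frac k{k+1}B\big(\tfrac1k\big)-\frac{A'-\frac12A(\frac1k)}{k(k+1)}+\frac{4Q\eps}{k+1}\,\chi(\eps<1).
\end{equation}

\begin{Corollary}\label{odds}
Let $\theta(\eps)$ be a positive increasing function. Suppose that for every $h>1$ there is a feasible concave trial with $g(0)>0$ and
\begin{equation}\label{O}
\alpha(g)-\theta(\eps)\beta(g)\ \ge\ J:=\E\Big[(h-T)^k\,\frac{\theta(\eps)-\theta(\eps-T)}{1+\theta(\eps-T)};\ T<\eps\Big].
\end{equation}
Then $\Delta_k(h)\le h^k/(1+\theta(\eps))$ for all $h>1$, and $\Delta_k(h)\le0$ if $\theta(\eps)\ge4k^2$.
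\end{Corollary}

\begin{proof}
Let $f_h$ have the defect $h^k(1-\eta\theta)/(1+\theta)$, which may be negative. Then $f_h\ge0$, $\beta(f_h)=h^k/(1+\theta)$ and $\alpha(f_h)=\theta\beta(f_h)$. So \eqref{R} says that $\alpha(G)\ge\theta\beta(G)$, and this is \eqref{O}.
\end{proof}

Note that if $\Delta_\ell(\rho)\le\rho^\ell/(1+\theta_0(\rho-1))$ for all $\rho>1$, then a trial is feasible whenever
\begin{equation}\label{feas}
A\le r\,\theta_0(\eps/r)\,B\qquad\text{on }(0,1).
\end{equation}

\subsection{Two bounds on the defect}

\begin{Proposition}\label{crude}
For each $k\ge1$ there is a $\delta>0$ such that $\Delta_k(h)\le h^k/(1+\delta\eps)$ for all $h>1$. For each $k\ge2$, we have $\Delta_k(h)\le0$ for all sufficiently large $h$.
\end{Proposition}

\begin{proof}
For $k=1$, take $\delta=1$. Suppose that some $\delta\le\frac1{12}$ works for $\ell$ nuts. Put
\[
\mu=\frac1{1+\delta\eps},\quad\lambda=1-\mu,\quad L=h^\ell\big(1+(x+\mu)y\big),\quad A=\lambda L,\quad B=\mu L.
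\]
This is a trial, and it is feasible by \eqref{feas}. It is concave, because $2A(1)\le2\delta\eps(k+1)h^\ell\le xh^\ell$ for $\eps<1$.

We check \eqref{O} for $\theta=\delta'\eps$, with a small $\delta'\le\delta/4$ independent of $h$. Since $x+\mu\ge1$, we have $A'\ge\frac12A(\frac1k)$ and $A(\frac1k)\ge(1+\frac1k)\lambda h^\ell$. For $\eps<1$ we have $B(\frac1k)\ge\frac12$, and $Q$ is bounded in terms of $k$. So \eqref{beta} gives
\[
\beta(g)\le C_kB\big(\tfrac1k\big)=C_k\,A\big(\tfrac1k\big)/(\delta\eps).
\]
As $\eta<\frac1k$, the left side of \eqref{O} is at least $\lambda h^\ell$ if $\delta'$ is small.

On the other hand, $(1+t)/(1+\delta't)$ is increasing in $t$, so
\[
J\le h^\ell\,\frac{\delta'h\min(1,\eps)}{1+\delta'\eps}.
\]
For $\eps\le1$, the fraction is at most $2\delta'\eps\le\lambda$. For $\eps\ge1$, it equals $1-\frac{1-\delta'}{1+\delta'\eps}\le1-\frac1{1+\delta\eps}=\lambda$. Now apply Corollary~\ref{odds}.
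\end{proof}

Next we make the bound uniform in $k$. The typical depth of a nut is $\frac1k$, and a find at this depth changes $\eps$ to $\frac k\ell\eps$. This suggests that the right parameter is $k\eps$.

\begin{Proposition}\label{scale}
There is a constant $W\ge2$ such that for all large $k$ and all $h>1$,
\[
\Delta_k(h)\le\frac{h^k}{1+(k\eps/W)^{10}},
\]
and $\Delta_k(h)\le0$ if $k\eps\ge2Wk^{1/5}$.
\end{Proposition}

\begin{proof}
Fix $x_1\ge40$ such that $e^x\ge8x(1+x^{10})$ for $x\ge x_1$. Then fix a large constant $W_0$, and let $k$ be large. Suppose that
\begin{equation}\label{hyp}
\Delta_\ell(\rho)\le\frac{\rho^\ell}{1+((\rho-1)/\sigma)^{10}}\quad\text{for all }\rho>1,\qquad\text{where }\ell\sigma\ge W_0.
\end{equation}
We will verify \eqref{O} for $\theta=(1+\omega/k)(\eps/\sigma)^{10}$, with an $\omega\in[-10,10]$ chosen below. All implicit constants are independent of $k$, $h$, $\sigma$ and $\omega$.

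\textbf{The trial.} The convex function $(\eps/\sigma)^{10}r^{-9}$ of $y$ has the tangent $\tau(1+d(y-\frac1k))$ at $y=\frac1k$, where
\[
\tau=(\eps/\sigma)^{10}(k/\ell)^9,\qquad d=9k/\ell\le10.
\]
Put $\mu=1/(1+\tau)$, $\lambda=1-\mu$, and
\begin{gather*}
A=c\lambda\big(1+(\kappa+d)(y-\tfrac1k)\big),\qquad B=c\mu\big(1+\kappa(y-\tfrac1k)\big),\\
\kappa=\frac{k(x+\mu)-\lambda d(k+x)}{k+x+\mu},\qquad c=\frac{h^\ell}{1-(\kappa+\lambda d)/k}.
\end{gather*}
These values of $\kappa$ and $c$ give $w(0)=h^\ell$ and $w'(0)=xh^\ell$.

If $\eps\le1$, then $\tau\le(4x/W_0)^{10}\le x^{10}$. This applies in particular when $x\le x_1$, and we choose $W_0$ so large that $\lambda\le x/(6(x_1+12))$ in that case. So $\lambda\le x/40$ for all $x$. Since $x+\mu\le k$, we get
\[
\frac x4\le\kappa\le\min\Big(x+1,\frac k2\Big),\qquad\Big(1+\frac xk\Big)h^\ell\le c\le3h^\ell,\qquad Q\le x^2+8(x+1).
\]
For the lower bound on $c$ we used $c(\kappa+\lambda d)=w'(0)+B(0)\ge xh^\ell$. Thus $A$ and $B$ are positive and form a trial. We have $A/B\le\tau(1+d(y-\frac1k))$, so the trial is feasible by \eqref{feas}.

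It is also concave. If $x\le x_1$, then $2A(1)\le6h^\ell\lambda(x_1+12)\le xh^\ell$. If $x>x_1$ and $\eps<1$, then $\zeta=c\mu\kappa\ge\frac{xe^x}{4(1+x^{10})}\ge2x^2$.

\textbf{The left side of \eqref{O}.} For $\eps<1$ we have $c\mu\ge e^x/(1+x^{10})$ and $\eps\le2x/\ell$. So the last term of \eqref{beta} is $O(c\mu/k^2)$. Also $A'-\frac12A(\frac1k)\ge c\lambda x/4$ and $\theta/\tau=1+(\omega-9)/k+O(k^{-2})$. With $q=\eps/h=x/\ell$, this gives
\begin{equation}\label{gain}
\frac{\alpha(g)-\theta\beta(g)}{c\lambda}\ge\frac{10-\omega}k+\frac{\theta q}{5k}-O(k^{-2}).
\end{equation}

\textbf{The right side of \eqref{O}.} We have $\theta(\eps)-\theta(\eps-y)\le\theta(\eps)\min(1,10y/\eps)$. The derivative of $\ln(1+\theta)$ is at most $11/\sigma$. Put $N=\ell-1-11/\sigma$, which is at least $k/2$ since $W_0$ is large. By Lemma~\ref{trial}(ii),
\[
J\le\frac{h^kQ\,\theta}{1+\theta}\int_0^\infty y\min\Big(1,\frac{10y}\eps\Big)e^{-Ny}\dd y
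\le\frac{h^\ell\theta}{1+\theta}\cdot hQ\min\Big(\frac1{N^2},\frac{20}{\eps N^3}\Big).
\]
Since $hx=\ell\eps$, the expression after the dot is at most $20\ell x/N^3+O(k^{-2})$. Now use $\frac\theta{1+\theta}=\lambda(1+O(\frac1k))$ and $c\ge(1+\frac xk)h^\ell$. We get
\begin{equation}\label{cost}
\frac J{c\lambda}\le\frac{20q}{(1+q)k}\Big(1+O\Big(\frac1{k\sigma}\Big)\Big)+O(k^{-2}).
\end{equation}

If $\eps\ge C_1\sigma$ for a large constant $C_1$, then the term $\theta q/(5k)$ of \eqref{gain} exceeds the first term of \eqref{cost}. If $\eps<C_1\sigma$, then $q/\sigma=O(1)$, and \eqref{cost} is at most $\frac1k\big(10-\frac{10}{1+2\eps}\big)+O(k^{-2})$. In both cases, \eqref{O} holds with
\[
\omega=\frac{10}{1+2C_1\sigma}-\frac{C_2}k
\]
for a large constant $C_2$.

\textbf{Iteration.} For a fixed large $\ell$, Proposition~\ref{crude} gives \eqref{hyp} with some large $\sigma=\sigma_\ell$. Corollary~\ref{odds} then gives \eqref{hyp} for $k$ nuts with
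\[
\sigma_k=\max\big(\sigma_\ell(1+\omega/k)^{-1/10},\ W_0/k\big).
\]
It also gives $\Delta_k(h)\le0$ if $(\eps/\sigma_k)^{10}\ge4k^2$. Since $W_0/k\le\sigma_\ell\,\ell/k$, we have
\[
\ln\frac{\sigma_k}{\sigma_{k-1}}\le-\frac1{(1+2C_1\sigma_{k-1})k}+O(k^{-2}).
\]
Therefore $\sigma_k$ is bounded. Using this in the same inequality, $\sigma_k=O(k^{-a})$ for some $a\in(0,1)$. Then the right side is $-\frac1k+O(k^{-1-a})$, so $k\sigma_k$ is bounded by a constant $W$.
\end{proof}

\subsection{Solution near the threshold}

It remains to treat $\eps=O(k^{-4/5})$. Here restarts are so unlikely that their probabilities are summable over $k$.

\begin{Proposition}\label{final}
There is an absolute constant $C$ such that for all $k\ge2$ and $h>1$:
\begin{enumerate}
\item[(i)] $\Delta_k(h)\le C\ln^3k$;
\item[(ii)] $\Delta_k(h)\le0$ if $h^k\ge Ck\ln^3k$;
\item[(iii)] the constant profile $h^k-C$ is attained by a $k$-search with budget $h$.
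\end{enumerate}
\end{Proposition}

\begin{proof}
Proposition~\ref{crude} covers any bounded range of $k$, and it also starts the inductions below. So let $k$ be large. By Proposition~\ref{scale}, the defect is 0 unless $k\eps<2Wk^{1/5}$. We use trials only for such $h$, and then $x=O(k^{1/5})$.

Suppose that $x\ge2$, $0\le b\le h^\ell$, and $\Delta_\ell(\rho)\le b$ for all $\rho\ge h$. Consider the trial
\begin{equation}\label{last}
A=h^\ell-b+(xh^\ell-2x^2)y,\qquad B=b+(b+2x^2)y.
\end{equation}
Here $A'>0$ because $e^x>2x$, so $g(0)>0$. By Lemma~\ref{trial}, the trial is concave, and it is feasible because $rB\ge b(1-y^2)\ge bS$. We have $Q\le4x^2$. Hence
\[
\Pr(T<\eps)\le2x^2\eps^2\le\pi_k,\qquad\text{where }\pi_k=O(k^{-6/5})\text{ depends only on }k.
\]
If the profiles used after a restart have defect at most $M\ge0$, then Lemma~\ref{trial}(ii) gives
\begin{equation}\label{rec}
\frac{G'(0)}{k+1}\le b+\pi_kM+\frac x{k+1}\Big(3x-\frac{h^\ell}k\Big).
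\end{equation}

(i) Suppose that $\Delta_\ell\le b$ everywhere, where $b\ge e^{2W}$. If $h^\ell\le b$, then $\Delta_k(h)\le b$. Indeed, either $k\eps\le W$ and $h^k\le b$, or Proposition~\ref{scale} gives $\Delta_k(h)\le h^k/2\le b$.

If $h^\ell>b$, then $x\ge\frac12\ln b\ge2$, and we can use \eqref{last}. The last term of \eqref{rec} is positive only if $e^x<3kx$, so it is at most $C_3\ln^2k/k$ for a constant $C_3$. Apply Lemma~\ref{restart} with the defects $\min(M,h^k)$, where
\[
M=\frac{b+C_3\ln^2k/k}{1-\pi_k}.
\]
We get $\Delta_k\le M$ everywhere. Since $\sum\pi_k<\infty$, this recursion proves (i).

(ii) Let $K$ be large, and let $M=O(\ln^3K)$ be the bound in (i) for all $k\le K$. Define $h_0$ by $h_0^K=C_4K\ln^3K$, and let $m=\lfloor1/\ln h_0\rfloor\sim K/\ln K$. For $\ell=K-m,\dots,K-1$ we improve a bound $\Delta_\ell(h)\le b$ valid for all $h\ge h_0$, starting from $b=M$.

In this range $h^\ell\ge C_4K\ln^3K/e\ge b$. Whenever a trial is needed, we have $\frac12\ln K\le x\le\ln(h^\ell)$. So $3x=o(h^\ell/k)$, and also $\pi_kM=o(1/K)$. Play \eqref{last}, and use the searches of (i) after a restart. By \eqref{rec} and Lemma~\ref{restart}, each step replaces $b$ by
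\[
\max\Big(0,\ b-\frac{C_4\ln^4K}{12K}\Big).
\]
If $C_4$ is a large constant, then we reach 0 in $m$ steps.

(iii) The term $2x^2$ in \eqref{last} was needed only for concavity, and we can drop it if we allow a small additive error. We say that $f$ is attained \emph{up to} $\Lambda$ if $f-\Lambda$ is attained. Suppose that for $\ell$ nuts and every $\rho>1$, the affine profile of defect $\min(b,\rho^\ell)$ is attained up to $\Lambda$, where $b\ge e^{2W}$ and $\Lambda\ge0$. By mixing, the same holds for larger defects. If $h^\ell\le b$, then $\Delta_k(h)\le b$ by Proposition~\ref{scale}, as in (i). Otherwise use the trial
\[
A=h^\ell(1+xy)-b,\qquad B=b(1+y).
\]
We still have $rB\ge bS$, $Q\le4x^2$ and $\Pr(T<\eps)\le\pi_k$. So the first hole attains its terms in $g$ up to $\Lambda$. Replace the term $S(\eps)-S(\eps+z)$ of $g$ by the constant with the same mass, which is
\[
\E[(h-T)^k;\,T\ge\eps]\le4x^2\int_0^1(\eps+t)(1-t)^k\dd t=O(k^{-7/5}).
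\]
The new $g$ is concave, its mass is unchanged, $g(0)>0$ and $g'(0)\le(k+1)b$. The trial attains it up to $\Lambda+O(k^{-7/5})$.

Run the construction in the proof of Lemma~\ref{restart} with this $g$ and the defects $\min(b',h^k)$, where $b'=b/(1-\pi_k)$. The expected number of these trials is at most $1/(1-\pi_k)$. Hence the profiles are attained up to
\[
\Lambda'=\frac{\Lambda+O(k^{-7/5})}{1-\pi_k}.
\]
Both recursions stay bounded as $k\to\infty$. This proves (iii), since an affine profile of defect between 0 and $b'$ is at least $h^k-b'$.
\end{proof}

\subsection{Solutions for the original problem}

\begin{proof}[Proof of Theorem~\ref{main}]
The upper bounds are \eqref{volume} and Proposition~\ref{corner}. For the lower bounds, apply Lemma~\ref{transfer} with $j=k$ and let $h'\to h$. For (a), use Proposition~\ref{final}(iii), or $\Delta_1\le1$ if $k=1$. For (b), use Proposition~\ref{final}(ii), with a larger $C$ so that it also covers budgets slightly below $h$. Finally, $\binom{n+k-1}k/\binom nk\to1$.
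\end{proof}

\begin{proof}[Proof of Theorem~\ref{spare}]
The upper bound is Proposition~\ref{spareupper}. Let $1<h'<h$. By Lemma~\ref{convex}, some $(k-1)$-search with budget $h'$ attains $k(h')^{k-1}z$. If $s=y_1+\dots+y_k<1$, then its scores $\bar F$ on the $(k-1)$-element subsets add up to at least
\[
k(h')^{k-1}\sum_{i=1}^k(1-s+y_i)\ge k(h')^{k-1}.
\]
Apply Lemma~\ref{transfer} with $j=k-1$, and let $h'\to h$.
\end{proof}

\section{Concluding remarks}

Our strategies never dig two holes at the same time. A random stopping depth takes the role of the fractional hole, and averaging over the order of the nuts removes the bias that it causes. We leave three problems open.
\begin{enumerate}
\item Our lower bounds concern the limit $n\to\infty$, because the searches can use arbitrarily many holes. In the range of Theorem~\ref{main}(b), is \eqref{volume} an equality for all large finite $n$?
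\item We proved that $k+1\le h_k^k\le Ck\ln^3k$. Is a logarithmic factor necessary?
\item The result of \cite{CL} for $h<1+\frac1k$ shows that the constant in Theorem~\ref{main}(a) is at least $e-1$. What is its best value?
\end{enumerate}

\end{document}
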